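# Huber-Ladder Tracking for Non-Stationary Heavy-Tailed Bandits: The Price of a Change Is Set by Its Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $K$-armed bandit whose rewards have only a bounded moment of order $1+\epsilon$, the worst-case regret over $T$ rounds with $\Upsilon$ changes is of order $(K\Upsilon)^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$. Heavy tails and non-stationarity thus appear to multiply. We show that they multiply only to the extent that the changes reach into the tails. If the means change while each arm keeps its own unknown, possibly skewed noise law, the minimax regret is the sum $\sqrt{K\Upsilon T}+K^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$. More generally, we assign a *depth* to every change and determine the minimax regret for every list of depths. For gradual drift with budget $V$ in the Wasserstein distance of order $r$, we find a phase transition: the drift term takes its light-tailed form $(KV)^{1/3}T^{2/3}$ exactly when $r\ge\frac{1+\epsilon}{2\epsilon}$. All rates are tight up to logarithmic factors. One algorithm attains all of them, with no knowledge of the changes and no assumption on their size or spacing. It writes each mean as a telescoping sum of Huber locations and gives every term its own memory.

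## 1 Introduction

In a Multi-Armed Bandit (MAB), a learner repeatedly chooses one of $K$ arms and observes only the reward of that arm. The classical theory assumes light tails and fixed reward laws. *Heavy-tailed* bandits (Bubeck et al., 2013) drop the first assumption, and *non-stationary* bandits (Besbes et al., 2014; Auer et al., 2019) drop the second.

Genalti, Bhatt, Gatti and Metelli (2025) drop both. For $\Upsilon$ breakpoints and $(1+\epsilon)$-th moments bounded by $v$, they prove a regret lower bound of order

$$
(K\Upsilon)^{\frac{\epsilon}{1+\epsilon}}(vT)^{\frac1{1+\epsilon}}. \tag{1}
$$

For long epochs and large changes, they nearly match it by detecting each breakpoint and restarting. In their hard instances, every breakpoint alters the probability of a rare and very large reward. Their experiments follow a different model, with Pareto noise of fixed moment parameters around piecewise-constant means. This raises a question: is (1) the price of changing means, or only of changing tails?

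We show that it is the price of changing tails. When only the levels move, the minimax regret for $v=1$ is

$$
\widetilde\Theta\Big(\sqrt{K\Upsilon T}+K^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}\Big).
$$

For example, take $\epsilon=1/4$, $\Upsilon=T^{3/5}$ and $K$ fixed. Then (1) is $T^{0.92}$, whereas the rate above is $T^{0.8}$, the same as with no change at all.

Tracking medians does not achieve this rate, because arms with different skews can be ranked differently by median and by mean. Restarting does not achieve it either, even with a perfect detector (Remark B.2). The learner must forget the level of an arm quickly, retain what it knows about the tail, and notice when that knowledge has expired too.

The paper proceeds as follows.

- Section 2 defines the depth of a change and proves lower bounds for every list of depths and every Wasserstein drift budget.
- Section 3 decomposes a mean into a ladder of Huber locations and defines the resulting measure of non-stationarity.
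- Section 4 gives an estimator, an index policy and a tuning procedure. It proves one regret bound valid for all instances (Theorem 4.4), which matches the lower bounds (Theorem 4.5).

Related work is discussed in Appendix A, and proofs are in Appendix B.

## 2 Problem Formulation

### 2.1 Bandit Settings

Let $T\ge K\ge2$. An *instance* is an array $\boldsymbol\nu=(\nu_{i,t})_{i\in[K],t\in[T]}$ of integrable laws, fixed before play. The rewards $X_{i,t}\sim\nu_{i,t}$ are independent, with means $\mu_{i,t}$. The *noise law* of arm $i$ at round $t$ is the law of $X_{i,t}-\mu_{i,t}$.

**Heavy-Tailed Bandits.** For $\epsilon\in(0,1]$ and $v>0$, let $\mathcal H_{v,\epsilon}$ be the set of instances with $\mathbb E|X_{i,t}|^{1+\epsilon}\le v$ for all $i,t$. We write

$$
p=1+\epsilon,\qquad q=p/\epsilon,\qquad \sigma=v^{1/p}.
$$

Genalti et al. (2025) bound centered moments and let the largest gap appear in the regret. Some bound on the means is necessary, since an unplayed arm could otherwise improve by any amount. For means of order $\sigma$, the two moment conditions agree up to a constant factor in $v$.

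**Piecewise-Stationary Bandits.** A *breakpoint* is a round $t<T$ with $\nu_{i,t}\ne\nu_{i,t+1}$ for some arm $i$.

**Definition 2.1 (Depth).** A breakpoint has *depth at most* $A\in[1,\infty]$ if, for every arm, the noise laws before and after it coincide outside $[-A\sigma,A\sigma]$. It is a *level shift* if they coincide everywhere. The class $\mathcal B_{v,\epsilon}(A_1,\dots,A_\Upsilon)$ consists of the instances in $\mathcal H_{v,\epsilon}$ whose breakpoints can be given distinct indices $j\in[\Upsilon]$ so that breakpoint $j$ has depth at most $A_j$.

The means may change arbitrarily at any breakpoint. A level shift has depth at most $1$, and every breakpoint has depth at most $\infty$.

**Drifting Bandits.** For $r\in[1,\infty]$, let $W_r(\nu,\nu')$ be the infimum of $\|X-X'\|_{L^r}$ over couplings of $\nu$ and $\nu'$. A level shift of size $\delta$ has $W_r=\delta$ for every $r$, however heavy the tails are.

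**Definition 2.2 (Drift Budget).** The class $\mathcal W_{v,\epsilon}(r,V)$ consists of the instances in $\mathcal H_{v,\epsilon}$ with $\sum_{t<T}\max_iW_r(\nu_{i,t},\nu_{i,t+1})\le\sigma V$.

### 2.2 Learning Goal

A policy $\pi$ chooses the arm $I_t$ from its past observations and private randomness. The *gap* of arm $i$ is $\Delta_{i,t}=\max_{i'}\mu_{i',t}-\mu_{i,t}$. The goal is to minimize the expectation of the dynamic regret $R^\pi(T)=\sum_{t\le T}\Delta_{I_t,t}$.

We assume $K(\Upsilon+1)\le T$ and $KV\le T$, since the rates below are already linear at equality. We put $L=\lceil16\log(KT)\rceil$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide only absolute constants and fixed powers of $L$.

### 2.3 Lower Bounds

Set $A_0=\infty$, so that the start of the game counts as a change of infinite depth. Let $\rho_{\mathcal B}\in(0,1]$ be the solution of

$$
T\rho^2=K\sum_{j=0}^{\Upsilon}\min\{A_j,\ \rho^{-1/\epsilon}\}^{1-\epsilon}. \tag{2}
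$$

The left side increases in $\rho$ and the right side does not, so the solution is unique. For drift, define

$$
\gamma=\max\{2,\ q/r\},\qquad 
\rho_{\mathcal W}=\max\Big\{(K/T)^{1/q},\ (KV/T)^{1/(1+\gamma)}\Big\}. \tag{3}
$$

Both $\rho_{\mathcal B}$ and $\rho_{\mathcal W}$ are at least $(K/T)^{1/q}$.

**Theorem 2.3 (Regret Lower Bounds).** *For every policy $\pi$, even one that knows the class,*

$$
\sup_{\mathcal B_{v,\epsilon}(A_1,\dots,A_\Upsilon)}\mathbb E[R^\pi(T)]\ge\frac{\sigma T\rho_{\mathcal B}}{64\sqrt{1+\log(\Upsilon+1)}},
\qquad
\sup_{\mathcal W_{v,\epsilon}(r,V)}\mathbb E[R^\pi(T)]\ge\frac{\sigma T\rho_{\mathcal W}}{128}.
$$

In (2), a change of depth $A$ costs as much as $A^{1-\epsilon}$ level shifts. The cost saturates at depth $\rho^{-1/\epsilon}$, because larger rewards contribute at most $\sigma\rho$ to a mean. The main work is to show that these prices are also sufficient.

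## 3 Technical Preliminaries

From here through Theorem 4.4, rewards are measured in a unit for which $\mathbb E|X_{i,t}|\le1$ for all $i,t$. All gaps are then at most $2$. The final algorithm does not need to know such a unit. We write $\Pi_I$ for the projection onto an interval $I$.

### 3.1 A Ladder of Huber Locations

The tails of an instance are summarized by

$$
\omega(a)=\max\Big\{1,\ \max_{i,t}\mathbb E\big[|X_{i,t}|\min\{|X_{i,t}|,a\}\big]\Big\},\qquad \omega_k=\omega(2^k),\qquad d_k=\omega_k/2^k .
$$

The function $\omega(a)$ is nondecreasing, $\omega(a)/a$ is nonincreasing, and $1\le\omega_k\le2^k$ for $k\ge0$. On $\mathcal H_{1,\epsilon}$ we have $\omega(a)\le a^{1-\epsilon}$ for $a\ge1$.

Let $\lambda=2^{24}$ and $\tau_k=\lambda2^k$ for $k\ge0$. For a center $|c|\le1$, put

$$
\phi_k(x,c)=\Pi_{[c-\tau_k,\,c+\tau_k]}(x),\qquad \phi_{-1}=0 .
$$

The value $\phi_k(x,c)$ lies between $0$ and $x$, is $1$-Lipschitz in $c$, and equals $x$ when $|x|\le\tau_k/2$. For $X\sim\nu$, the map $c\mapsto\mathbb E\phi_k(X,c)$ is therefore a contraction of $[-1,1]$.

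Its fixed point $\theta_k(\nu)$ is the location functional of Huber (1964) at radius $\tau_k$, a close relative of that of Catoni (2012). The $k$-th *rung* of $\nu$ is

$$
D_k(\nu)=\theta_k(\nu)-\theta_{k-1}(\nu),\qquad\theta_{-1}=0 .
$$

Let $B_0=1$ and $B_k=\mathbf 1\{|X|>2^k\}$ for $k\ge1$. For any centers $c,c'$, the properties above show that $Y=\phi_k(X,c)-\phi_{k-1}(X,c')$ satisfies

$$
|Y|\le\min\{|X|,2\tau_k\}B_k,\qquad \mathbb EB_k\le\omega_k/4^k,\qquad \mathbb E|Y|\le\mathbb E[|X|B_k]\le d_k . \tag{4}
$$

In particular $|D_k|\le d_k$. Likewise, $|\theta_k-\mathbb EX|\le\mathbb E[|X|B_k]\le d_k$.

High rungs are costly to estimate, since the variance at rung $k$ can be of order $\omega_k$. They are also hard to move.

**Lemma 3.1 (Stability of the Rungs).** *Let $\nu,\nu'$ have $p$-th absolute moments at most $1$.*

*(i) If their noise laws coincide outside $[-A,A]$ with $A\ge1$, then $D_k(\nu)=D_k(\nu')$ whenever $2^k>A$.*

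*(ii) For all $k\ge0$ and $r\in[1,\infty]$, $\ |D_k(\nu)-D_k(\nu')|\le20\cdot2^{-kp(1-1/r)}\,W_r(\nu,\nu')$.*

**Definition 3.2 (Weighted Number of Changes).** For $\rho>0$, let $\Upsilon_k(\rho)$ be the least number of cuts that split the rounds into intervals on which $t\mapsto D_k(\nu_{i,t})$ oscillates by at most $\rho$, for every arm $i$. Set

$$
\Gamma(\rho)=\sum_{k\ge0}\omega_k\Upsilon_k(\rho).
$$

### 3.2 Concentration

We use the following form of the inequality of Freedman (1975).

**Lemma 3.3.** *Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_t|\le b$, and let $\Sigma$ be the sum of their conditional variances. With probability at least $1-2ne^{-L}$,*

$$
\Big|\sum_t\xi_t\Big|\le2\sqrt{\Sigma L}+bL .
$$

*In particular, if $B$ is a sum of $n$ adapted indicators whose conditional means sum to $P$, then with the same probability*

$$
|B-P|\le P/2+3L. \tag{5}
$$

## 4 Regret Minimization with Changes of Unknown Depth

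### 4.1 `Ladder-Tracker`

**Definition 4.1 (`Ladder-Tracker`).** Fix a top rung $\bar k$. For each arm and each $k\le\bar k$, the tracker stores one pair $(Y_k,B_k)$ per pull. Suppose the arm has been pulled $N$ times.

1. For $h=1,\dots,N$, let $\bar Y$ be the average of the last $h$ values of $Y_k$, and let $B$ be the sum of the last $h$ values of $B_k$. Define
$$
\mathrm{CI}_{k,h}=[\bar Y-\mathrm{rad},\ \bar Y+\mathrm{rad}],\qquad \mathrm{rad}=\frac{21\,\tau_k\sqrt{L(B+L)}}{h}.
$$
2. Start from $0$ and project successively onto $\mathrm{CI}_{k,N},\mathrm{CI}_{k,N-1},\dots,\mathrm{CI}_{k,1}$. Call the result $\widehat D_k$.
3. Set $c_k=\Pi_{[-1,1]}(\widehat D_0+\dots+\widehat D_k)$. The estimate of the mean is $\widehat\mu=c_{\bar k}$.
4. When the arm next returns a reward $X$, store $Y_k=\phi_k(X,c_k)-\phi_{k-1}(X,c_{k-1})$ and the indicator $B_k$.

The tracker raises no alarms and erases nothing. At each rung separately, recent data override older data only when they contradict them.

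**Proposition 4.2 (Tracking Error).** *Let $\rho>0$ and $\bar k\le\log_2T$. There are deterministic partitions $\mathcal P_k$ of the rounds into at most $1+\Gamma(\rho)/\omega_k$ intervals, called cells, with the following property. Under any policy, with probability at least $1-4KT^4e^{-L}$, the estimates held before round $t$ satisfy*

$$
|\widehat D_k(i,t)-D_k(\nu_{i,t})|\le C_1\sqrt{\frac{\omega_kL}{1+n_k(i,t)}}+2\rho\qquad\text{for all } i,\ t,\ k\le\bar k. \tag{6}
$$

*Here $C_1=168\lambda$, and $n_k(i,t)$ counts the pulls of arm $i$ before round $t$ in the cell of $\mathcal P_k$ containing $t$.*

The difficulty is that the rungs are coupled. After a level shift, all centers are temporarily wrong, which contaminates the data stored at every rung. The proposition says that rung $k$ absorbs about $\omega_k$ level shifts before it loses its memory.

### 4.2 `Ladder-UCB` and Its Audited Version

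Let $N_i(t',t)$ be the number of pulls of arm $i$ in rounds $t',\dots,t-1$.

> **Algorithm 1: `Ladder-UCB`$(a,n)$.**
>
> Run `Ladder-Tracker` with $\bar k=\lfloor\log_2\max\{a,1\}\rfloor$. In round $t\le n$, play an arm maximizing $\widehat\mu_t(i)+w_t(i)$, where
> $$w_t(i)=\frac an\sum_{t'=1}^{t}\frac1{1+N_i(t',t)} .$$

The bonus is large whenever some recent stretch of time contains few pulls of the arm. It therefore serves all rungs at once, although their cells are unknown.

**Proposition 4.3 (Regret of `Ladder-UCB`).** *There is an absolute constant $C_0\ge2$ such that, for all $a,\rho>0$ and every instance with at most $n\le T$ rounds, with probability at least $1-4KT^4e^{-L}$, the regret of `Ladder-UCB`$(a,n)$ is at most*

$$
C_0L^4\Big[Ka+\rho n+\frac{n(\omega(a)+\Gamma(\rho))}{a}\Big].
$$

The best $a$ depends on the unknown $\Gamma$. To find it, we occasionally test the running copy against short-lived fresh copies, following the architecture of M. Zhang (2026).

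Running `Ladder-UCB`$(a,n)$ *in unit $s$* means running `Ladder-UCB`$(a/s,n)$ on the rewards divided by $s$. Each copy counts only the rounds in which it receives a reward. Its *proposal* is the arm it would play next. We round $T$ up to a power of two.

> **Algorithm 2: `Audited-Ladder-UCB`$(a_0)$.**
>
> Let $\mathcal S=\{a_02^{-l}:l=0,\dots,\log_2T\}$. For $a=a_0,2a_0,4a_0,\dots$, and for each $s\in\mathcal S$ in turn, run the following *phase* $(a,s)$.
>
> 1. Start a fresh *incumbent*, `Ladder-UCB`$(a,T)$ in unit $s$.
> 2. A *type* is a triple $(b,u,s')$ with $b\in\{a,a/2,a/4,\dots\}$, $u\in\{a,2a,4a,\dots\}$, $s'\in\mathcal S$ and $\ell:=Tb^2/(au)\ge1$. The *labels* are the types and the symbol $0$. Let $M$ be their number, and set $\Lambda=8C_0ML^4$.
> 3. For each type, divide the next $T$ rounds into blocks of length $\ell$. At the start of each block, with probability $b/u$, launch a fresh *challenger*, `Ladder-UCB`$(b,\ell)$ in unit $s'$, with score $S=0$.
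> 4. In each round, draw a label uniformly at random.
>    - If it is $0$, play the incumbent's proposal and give it the reward $X$. Subtract $M\Pi_{[-b,b]}(X)$ from the score of each active challenger, using that challenger's $b$.
>    - If it is the type of an active challenger, play that challenger's proposal and give it the reward $X$. Add $M\Pi_{[-b,b]}(X)$ to its score.
>    - Otherwise, play the incumbent's proposal and discard the reward.
> 5. A challenger stops when its block ends or when $|S|>5\Lambda Kb$. It *wins* if $S>5\Lambda Kb$. Once $2M+3L$ wins have occurred, the phase ends and all copies are discarded.

The number $M$ is the same in every phase, and $M\le(1+\log_2T)^3\le\min\{L,T\}^3$.

### 4.3 Theoretical Guarantees of `Audited-Ladder-UCB`

Dividing the rewards and $a_0$ by a common factor does not change the actions of Algorithm 2. In the analysis, we may therefore choose the unit so that $a_0$ is an integer power of two.

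**Theorem 4.4 (Regret Upper Bound).** *Suppose $\mathbb E|X_{i,t}|\le1$ for all $i,t$, and $a_0\in2^{\mathbb Z}$. For an absolute constant $C$, Algorithm 2 satisfies*

$$
\mathbb E[R(T)]\le CL^{12}\Bigg[\underbrace{Ka_0+\frac{T\omega(a_0)}{a_0}}_{\text{(A) learning the tails once}}+\underbrace{\inf_{\rho>0}\Big\{\rho T+\sqrt{KT\,\Gamma(\rho)}\Big\}}_{\text{(B) following the changes}}\Bigg].
$$

Term (A) does not involve the changes. Term (B) charges each rung only for its own movements, which Lemma 3.1 controls. This gives the main result, stated in the original units.

**Theorem 4.5 (Minimax Optimality).** *Let $\mathcal C$ be any class $\mathcal B_{v,\epsilon}(A_1,\dots,A_\Upsilon)$ or $\mathcal W_{v,\epsilon}(r,V)$, and let $\rho_{\mathcal C}$ be given by (2) or (3). For every $a_0>0$, Algorithm 2 satisfies*

$$
\sup_{\mathcal C}\ \mathbb E[R(T)]\le\widetilde{\mathcal O}\big(Ka_0+vTa_0^{-\epsilon}+\sigma T\rho_{\mathcal C}\big). \tag{7}
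$$

*With $a_0=(vT/K)^{1/p}$, the bound is $\widetilde{\mathcal O}(\sigma T\rho_{\mathcal C})$. Hence the minimax regret of $\mathcal C$ is $\widetilde\Theta(\sigma T\rho_{\mathcal C})$. A single policy attains it for all $\Upsilon$, all lists of depths, all $r$ and all $V$.*

**Corollary 4.6 (Level Shifts and Tail Changes).** *Consider the instances in $\mathcal H_{v,\epsilon}$ with at most $\Upsilon$ breakpoints, of which at most $\Upsilon'\le\Upsilon$ are not level shifts. Their minimax regret is*

$$
\widetilde\Theta\Big(\sigma\sqrt{K\Upsilon T}+\big(K(\Upsilon'+1)\big)^{\frac{\epsilon}{1+\epsilon}}(vT)^{\frac1{1+\epsilon}}\Big),
$$

*and it is attained without knowing $\Upsilon$ or $\Upsilon'$.*

Taking $\Upsilon'=\Upsilon$ recovers (1), with no condition on epoch lengths or change sizes. Taking $\Upsilon'=0$ shows that up to $(T/K)^{\frac{1-\epsilon}{1+\epsilon}}$ level shifts leave the stationary minimax rate unchanged.

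**Corollary 4.7 (Phase Transition for Drift).** *The minimax regret of $\mathcal W_{v,\epsilon}(r,V)$ is $\widetilde\Theta\big(\sigma K^{1/q}T^{1/p}+\sigma\Psi\big)$, where*

$$
\Psi=\begin{cases}(KV)^{\frac r{r+q}}\,T^{\frac q{r+q}}, & 1\le r<q/2,\\[2pt] (KV)^{1/3}\,T^{2/3}, & r\ge q/2 .\end{cases}
$$

Thus, for $r\ge\frac{1+\epsilon}{2\epsilon}$, drift costs the same as it does for the bounded rewards of Besbes et al. (2014). This includes any drifting mean with a fixed noise law.

**Choosing $a_0$.** The parameters $(v,\epsilon)$ enter the algorithm only through $a_0$. A wrong choice affects only the first two terms of (7), so its cost does not grow with the number or depth of the changes. These two terms are in conflict even on stationary instances.

**Proposition 4.8.** *Suppose a policy has expected regret at most $Ka$ on every stationary instance with deterministic rewards in $[0,D]$. Whenever $va^{-\epsilon}\le\min\{a,D\}$, its expected regret is at least $c\,vTa^{-\epsilon}$ on some stationary instance in $\mathcal H_{v,\epsilon}$. Here $c>0$ is absolute.*

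By (7) with $\epsilon=1$ and $v=D^2$, Algorithm 2 meets this hypothesis, up to logarithms, for $a=a_0$ and $D=a_0\sqrt{K/T}$.

## 5 Conclusions

In a heavy-tailed bandit, the minimax price of a change is set by how far into the noise it reaches. Level shifts cost what they cost under light tails. Unrestricted changes cost as much as starting over. Equation (2) gives every case in between, and the same algorithm is optimal under Wasserstein drift of every order.

The results concern rates. The constants and logarithmic powers are large and have not been optimized, and we report no experiments. Finding the sharp logarithmic factors and a practical version of the audit remains open.

## Appendix A: Additional Related Works

### A.1 Heavy Tails and Non-Stationarity

The closest work is Genalti et al. (2025). Bhatt et al. (2023) also use change detection in heavy-tailed bandits, under risk criteria. Aggarwal (2026) treats dynamic regret in online convex optimization with heavy-tailed gradients. To our knowledge, no earlier regret bound distinguishes changes by the part of the noise law they affect.

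Robust detection of shifts is well studied (Fearnhead and Rigaill, 2019; Tang et al., 2026). Detection alone does not give Corollary 4.6, because the new means must still be compared.

For stationary bandits, the cost of unknown $(v,\epsilon)$ is studied by Genalti et al. (2024) and Genalti and Metelli (2026). The latter treat scale-free guarantees, whereas (7) depends on the input $a_0$. Proposition 4.8 uses the hidden-spike argument found in those works and in Hadiji and Stoltz (2023).

### A.2 Non-Stationarity under Light Tails

For bounded rewards, adaptation to an unknown number of changes was achieved by Auer et al. (2019), put in black-box form by Wei and Luo (2021), and extended to oblivious adversaries by M. Zhang (2026). X. Zhang (2026) gives variance-dependent rates. Applied to clipped rewards, these bounds charge every change for the full range or variance of the clipped reward.

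Lazzaretto et al. (2026) share the idea of retaining what does not change, in the form of an invariant component of a linear model. Wasserstein measures of non-stationarity appear in online optimization (Jiang et al., 2020; Shames and Farokhi, 2020).

### A.3 Origins of the Techniques

Estimating the terms of a telescoping sum with different sample sizes is the principle of multilevel Monte Carlo (Giles, 2008). Comparing confidence intervals over nested windows follows Lepski's method in the form of Goldenshluger and Nemirovski (1997); see also Shekhar and Ramdas (2023).

Random multiscale replays come from Auer et al. (2019) and Wei and Luo (2021). M. Zhang (2026) separates main rounds from challenge rounds at random, and doubles a parameter when local subroutines outperform the main learner. Our challengers are entire copies of the algorithm, and their lengths and budgets vary separately. This is what keeps term (A) additive.

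## Appendix B: Proofs

### B.1 Proofs of Lemmas 3.1 and 3.3

**Lemma 3.1.** Let $X\sim\nu$, $Z=X-\mathbb EX$ and $\delta_k=\theta_k(\nu)-\mathbb EX\in[-2,2]$. Primes refer to $\nu'$. Then $D_0=\mathbb EX+\delta_0$, and $D_k=\delta_k-\delta_{k-1}$ for $k\ge1$.

With $\chi(x)=x-\Pi_{[-\tau_k,\tau_k]}(x)$, the fixed-point equation reads $\delta_k=-\mathbb E\chi(Z-\delta_k)$. For $|y|\le2$, the variable $\chi(Z-y)$ vanishes unless $|Z|>\tau_k-2$, and this forces $|X|>\tau_k-3\ge2^{k+1}$. By Markov's inequality, $y\mapsto\mathbb E\chi(Z-y)$ is thus $\frac12$-Lipschitz on $[-2,2]$. The same holds for $Z'$, so

$$
|\delta_k-\delta_k'|\le2\,\big|\mathbb E\chi(Z-\delta_k)-\mathbb E\chi(Z'-\delta_k)\big|. \tag{8}
$$

(i) The right side of (8) is zero if $\tau_k-2\ge A$. If $2^k>A\ge1$, then $k\ge1$ and $\tau_{k-1}-2\ge A$. So both $\delta_k$ and $\delta_{k-1}$ are unchanged.

(ii) Take a coupling with $\|X-X'\|_r=W$, so that $\|Z-Z'\|_r\le2W$. The event $E=\{\max(|X|,|X'|)>2^{k+1}\}$ has probability at most $2^{-kp}$. By (8) and Hölder's inequality,

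$$
|\delta_k-\delta'_k|\le2\,\mathbb E\big[|Z-Z'|\mathbf 1_E\big]\le4W2^{-kp(1-1/r)}.
$$

For $k\ge1$, add the bounds for $k$ and $k-1$ and use $2^p\le4$. For $k=0$, add $|\mathbb EX-\mathbb EX'|\le W$. ∎

**Lemma 3.3.** We have $e^x\le1+x+x^2$ for $|x|\le1$. For $|z|\le1/b$, the usual supermartingale argument then gives $\mathbb E\exp(z\sum_t\xi_t-z^2\Sigma)\le1$.

Apply Markov's inequality for $z=\pm1/(bm)$, $m\in[n]$. With probability at least $1-2ne^{-L}$, we get $|\sum_t\xi_t|\le\Sigma/(bm)+bmL$ for all these $m$. Take $m=\max\{1,\lceil\sqrt{\Sigma/L}/b\rceil\}\le n$. For (5), use $\Sigma\le P$ and $2\sqrt{PL}\le P/2+2L$. ∎

### B.2 Proof of Proposition 4.2

**Step 1 (A common clock).** For each $k$, fix $\Upsilon_k(\rho)$ cuts as in Definition 3.2, and give each of them weight $\omega_k$. Let $\Phi(t)\in[0,\Gamma(\rho)]$ be the total weight of the cuts, of all rungs, that precede round $t$. Let $\mathcal P_k$ consist of the level sets of $\lfloor\Phi(t)/\omega_k\rfloor$. Then:

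- (a) $\mathcal P_k$ has at most $1+\Gamma(\rho)/\omega_k$ cells.
- (b) A cut of rung $k$ always ends a cell of $\mathcal P_k$. So $D_k$ oscillates by at most $\rho$ on each cell.
- (c) For $j\le k$, a cell of $\mathcal P_k$ meets at most $\omega_k/\omega_j+2\le3\omega_k/\omega_j$ cells of $\mathcal P_j$.

**Step 2 (Good event).** Fix an arm and drop it from the notation. Fix a rung $k$ and a *window* of $h$ consecutive pulls. Sums over $t'$ below range over the rounds of these pulls.

Let $m_{t'}$ and $P_{t'}$ be the conditional means of $Y_k$ and $B_k$ at round $t'$. Put $P=\sum P_{t'}$ and $F=\sqrt{L(P+L)}$. By (4), $|Y_k-m_{t'}|\le4\tau_k$, and the conditional variance of $Y_k$ is at most $4\tau_k^2P_{t'}$.

Index windows by pull numbers, so that membership in a window is known before the reward is drawn. Lemma 3.3 gives

$$
\Big|h\bar Y-\sum m_{t'}\Big|\le4\tau_k\big(\sqrt{PL}+L\big)\le6\tau_kF. \tag{9}
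$$

Inequality (5) gives $P+L\le9(B+L)$ and $B+L\le4(P+L)$. Hence

$$
7\tau_kF\le h\cdot\mathrm{rad}\le42\tau_kF. \tag{10}
$$

There are at most $KT^3$ choices of arm, rung and window. So (9) and (10) hold for all of them with probability at least $1-4KT^4e^{-L}$. We work on this event.

**Step 3 (Few pulls).** Let $e_k(t)$ denote the left side of (6). By (9) and (10), each interval $\mathrm{CI}_{k,h}$ contains $h^{-1}\sum m_{t'}$, which lies in $[-d_k,d_k]$ by (4).

We use the following fact twice: if two intervals $I,I'$ meet, then $\Pi_I$ maps $I'$ into $I'$. Since the projections start from $0$, it gives $|\widehat D_k|\le d_k$, and so $e_k(t)\le2d_k$.

If $n_k(t)<4^kL/\omega_k$, then $1+n_k(t)\le2\cdot4^kL/\omega_k$. Thus $d_k\le\sqrt{2\omega_kL/(1+n_k(t))}$, and (6) holds.

**Step 4 (Contamination by wrong centers).** We now argue by induction on $t$. Assume (6) for all rungs at all rounds before $t$. Consider the last $h\le n_k(t)$ pulls, which all lie in the cell of $\mathcal P_k$ containing $t$.

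At round $t'$, the errors $|c_k-\theta_k|$ and (for $k\ge1$) $|c_{k-1}-\theta_{k-1}|$ are at most $\sum_{j\le k}e_j(t')$. The centers affect $Y_k$ only if $|X_{t'}|>\tau_k/4$. With exact centers, $Y_k$ would have mean $D_k(\nu_{t'})$. Therefore

$$
|m_{t'}-D_k(\nu_{t'})|\le2\kappa_{t'}\sum_{j\le k}e_j(t'),\qquad
\kappa_{t'}:=\mathbb P(|X_{t'}|>\tau_k/4)\le\min\{P_{t'},\,4/\tau_k\}.
$$

Within one cell of $\mathcal P_j$, distinct pulls have distinct values of $n_j(t')$. Also, comparison with an integral gives $\sum_{n\ge1}(n^{-1/2}-z)^+\le1/z$ for every $z>0$. Using $x\le z+(x-z)^+$ and (c),

$$
\sum_{t'}\frac{\kappa_{t'}}{\sqrt{1+n_j(t')}}\le\inf_{z>0}\Big\{zP+\frac4{\tau_k}\cdot\frac{3\omega_k}{\omega_j}\cdot\frac1z\Big\}\le2\sqrt{\frac{12P}{\lambda\omega_j}} .
$$

The last step uses $\omega_k\le2^k$. Now insert the induction hypothesis. Since $k+1\le2^k$ and $4\sqrt{12}\cdot168\le\sqrt\lambda$,

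$$
\sum_{t'}|m_{t'}-D_k(\nu_{t'})|\le4(k+1)C_1\sqrt{\frac{12LP}{\lambda}}+\frac{16(k+1)}{\tau_k}h\rho\le\tau_kF+h\rho . \tag{11}
$$

**Step 5 (Many pulls).** By (9), (10), (11) and (b), each $\mathrm{CI}_{k,h}$ with $h\le n_k(t)$ contains a point within $2\rho$ of $D_k(\nu_t)$.

By Step 3, we may assume $n:=n_k(t)\ge4^kL/\omega_k$. After the projection onto $\mathrm{CI}_{k,n}$, the running value is within $2\,\mathrm{rad}+2\rho$ of $D_k(\nu_t)$, where $\mathrm{rad}$ is the radius of that interval. By the fact in Step 3, the remaining projections preserve this bound.

For this window, (4) gives $P+L\le2n\omega_k/4^k$. By (10),

$$
2\,\mathrm{rad}\le84\lambda\sqrt{2\omega_kL/n}\le C_1\sqrt{\omega_kL/(1+n)} .
$$

This proves (6) at round $t$. ∎

### B.3 Proof of Proposition 4.3

If $a<1$ or $a>T$, the claim follows from the trivial bound $2n$. Otherwise $\bar k+1\le L$, and we work on the event of Proposition 4.2.

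Put $\eta=a/n$. Let $g_k(t)\ge1$ be the position of round $t$ within its cell of $\mathcal P_k$. Keeping only the terms of the bonus with $t'$ in that cell gives $w_t(i)\ge\eta g_k(t)/(1+n_k(i,t))$. By the AM–GM inequality,

$$
C_1\sqrt{\frac{\omega_kL}{1+n_k(i,t)}}\le\frac{w_t(i)}{L}+\frac{C_1^2L^2\omega_k}{4\eta\,g_k(t)} .
$$

Sum (6) over the rungs and use $|\theta_{\bar k}-\mu_{i,t}|\le d_{\bar k}\le2\omega(a)/a$. This gives

$$
|\widehat\mu_t(i)-\mu_{i,t}|\le w_t(i)+\beta_t,\qquad 
\beta_t=2L\rho+\frac{2\omega(a)}a+\frac{C_1^2L^2}{4\eta}\sum_{k\le\bar k}\frac{\omega_k}{g_k(t)} .
$$

The quantity $\beta_t$ is the same for all arms. The choice of $I_t$ therefore implies $\Delta_{I_t,t}\le2w_t(I_t)+2\beta_t$.

For fixed $i$ and $t'$, the counts $N_i(t',t)$ at the successive pulls $t\ge t'$ of arm $i$ are $0,1,2,\dots$. Harmonic sums up to $T$ are at most $L$, so

$$
\sum_tw_t(I_t)\le\eta KnL=KaL.
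$$

Similarly, $\sum_t\omega_k/g_k(t)\le L\omega_k|\mathcal P_k|\le L(\omega(a)+\Gamma(\rho))$ for $k\le\bar k$. Summing over $k$ completes the proof. ∎

### B.4 Proof of Theorem 4.4

Extend the instance beyond $T$ by repeating its last laws. This changes neither $\omega$ nor $\Gamma$, so rounding $T$ up to a power of two affects only the constant.

Fix $\rho>0$ and write $\Gamma=\Gamma(\rho)$. For a block $J$, let $\Gamma_J$ be the same weighted count for the rounds of $J$ alone. A cut is interior to at most one of several disjoint blocks, so $\sum_J\Gamma_J\le\Gamma$ over disjoint blocks.

Let

$$
Q=Ka_0+T\omega(a_0)/a_0+\rho T+\sqrt{KT\Gamma},
$$

and let $U$ be the least power of two with $KU\ge Q$. If $a_0<1$ or $U>T$, then $Q\ge T$ and there is nothing to prove. So assume $1\le a_0\le U\le T$. Then $1\in\mathcal S$, and

$$
\rho T\le KU,\qquad T\Gamma/U\le KU,\qquad T\omega(a)/a\le KU\quad(a\ge a_0). \tag{12}
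$$

We consider the phases up to and including $(U,1)$. There are at most $\min\{L,T\}^2$ of them. In each, every type satisfies

$$
\frac{\ell\,\omega(b)}b\le\frac bu\cdot\frac{T\omega(a)}a\le Kb\,\frac Uu . \tag{13}
$$

**Step 1 (Virtual runs).** Fix a phase and condition on the history at its start. Draw labels for all of the next $T$ rounds.

Define the incumbent on these $T$ rounds, and a challenger on the whole of every block, whether or not it is launched. Each copy receives the reward of its proposal in the rounds that carry its label. These virtual runs, and their scores, depend only on the labels and the reward array. They are therefore independent of the launch decisions. The actual runs agree with them for as long as they last.

Write $x_t$ for the gap of the incumbent's proposal and $y_t$ for that of a given challenger. Write $x(J)$ and $y(J)$ for their sums over $J$.

**Step 2 (Good event).** We need three kinds of estimates.

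*Regret of proposals.* Consider a copy in unit $1$ with parameters $(b,\ell)$ on a block $J$. Conditionally on the labels, Proposition 4.3 bounds the sum $y_{\rm own}$ of its gaps over its own rounds. Lemma 3.3, applied to $y_t(1/M-\mathbf 1\{\text{own label}\})$, gives

$$
y(J)/M-y_{\rm own}\le2\sqrt{2Ly(J)/M}+2L\le y(J)/(2M)+6L .
$$

Thus $y(J)\le2My_{\rm own}+12ML$. The bracket below is at least $2$, so

$$
y(J)\le\Lambda\big[Kb+\rho\ell+\ell(\omega(b)+\Gamma_J)/b\big]. \tag{14}
$$

The same holds for an incumbent in unit $1$, with $(b,\ell)=(a,T)$.

*Accuracy of scores.* For a challenger in any unit, let $G_t=\sum_{t'\in J,\,t'\le t}(x_{t'}-y_{t'})$. Clipping to $[-b,b]$ moves a mean by at most $\omega(b)/b$. So each increment of $S$ has conditional mean within $2\omega(b)/b$ of $x_t-y_t$. It has modulus at most $Mb$ and conditional second moment at most $2M\omega(b)$. By Lemma 3.3, AM–GM and (13), for all $t\in J$,

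$$
|S_t-G_t|\le2\sqrt{2M\ell\omega(b)L}+2MbL+\frac{2\ell\omega(b)}b\le3MLb+4Kb\frac Uu . \tag{15}
$$

For $u\ge U$, the right side is at most $\Lambda Kb$.

*Launch counts.* Conditionally on the virtual runs, we apply (5) to the number of launches in each of the sets of blocks specified in Steps 3–5.

A phase has at most $T^4$ virtual runs. By a union bound, all these estimates hold except with probability $6KT^8e^{-L}$. Over all the phases considered, the failure probability is at most $1/T$. We work on the complementary event.

**Step 3 (Challenges are cheap).** Given the past and the launches so far, the expected gap of the arm played in round $t$ is

$$
\bar\Delta_t=x_t+\frac1M\sum_{\text{active challengers}}(y_t-x_t)\in[0,2].
$$

Hence $\mathbb E[R(T)]=\mathbb E\sum_t\bar\Delta_t$, and the failure event contributes at most $2$.

At its last active round, a challenger has $S\ge-5\Lambda Kb-Mb$. By (15), $u\ge a$ and $U\ge a$, its total excess gap satisfies $-G\le7\Lambda KU\,b/a$.

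The expected number of launches over all blocks of one type is $(T/\ell)(b/u)=a/b\ge1$. By (5), there are at most $5La/b$. Averaging over the types gives

$$
\sum_{t\in\text{phase}}\bar\Delta_t\le\sum_{t\in\text{phase}}x_t+35L\Lambda KU. \tag{16}
$$

**Step 4 (Phase $(U,1)$ is never ended).** In this phase, (12) and (14) give $\sum_tx_t\le4\Lambda KU$. Every type has $u\ge U$. By (15), a challenger can therefore win only on a block with $x(J)>4\Lambda Kb$.

Each type has at most $U/b$ such blocks, and each is launched with probability $b/u\le b/U$. The expected number of launches on these blocks, over all types, is at most $M$. By (5), there are at most $\frac32M+3L<2M+3L$ wins.

**Step 5 (A poor incumbent is replaced).** In any of the phases considered, look at the types $(b,U,1)$ with $b=a2^{-j}$. Their blocks have lengths $(Ta/U)4^{-j}$. They form a forest with $U/a$ roots and at most $L$ generations, in which every non-leaf has four children. Write $b_J$ for the parameter of block $J$.

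Call a block *hot* if $x(J)>10\Lambda Kb_J$, and *hard* if $\ell\Gamma_J/b_J>Kb_J$. We make three observations.

*(i) A challenger launched on a block that is hot and not hard wins, unless the phase or the game ends first.* Since $\ell\le b_JT/U$, (12) gives $\rho\ell\le Kb_J$. With (13) and (14), this yields $y(J)\le4\Lambda Kb_J$. By (15), the score never falls below $-5\Lambda Kb_J$, and it exceeds $5\Lambda Kb_J$ by the end of $J$.

*(ii) The hard blocks satisfy $\sum b_J\le LU$.* A hard block has $Kb_J<T\Gamma_J/U$. Within one generation, the sum of $b_J$ over hard blocks is therefore at most $T\Gamma/(KU)\le U$.

*(iii) Every initial segment $I$ of the $T$ rounds satisfies*

$$
x(I)\le40\Lambda KU+20\Lambda K\sum_{\text{hot }J\subseteq I}b_J .
$$

To see this, note that (13) and $\omega\ge1$ give $\ell\le Kb_J^2$, so $Kb_J\ge1$. A leaf has length at most $2$, so it is never hot. Each child has half the parameter of its parent. Induction from the leaves then gives

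$$
x(J)\le10\Lambda Kb_J+20\Lambda K\sum_{\text{hot }J'\subseteq J}b_{J'} .
$$

The segment $I$ is a disjoint union of roots and at most three blocks from each later generation. Their parameters sum to at most $U+3a\le4U$, which proves (iii).

Now let $I$ be the shortest initial segment with $x(I)>20\Lambda KU(2+4M+13L)$, if there is one. It is determined by the virtual runs. By (ii) and (iii), the blocks inside $I$ that are hot and not hard satisfy $\sum b_J/U>4M+12L$.

Each of these blocks is launched with probability $b_J/U$. By (5), more than $2M+3L$ of them are launched. By (i), the phase ends no later than $I$ does. Whether or not such an $I$ exists, we conclude that

$$
\sum_{t\in\text{phase}}x_t\le20\Lambda KU(2+4M+13L)+2. \tag{17}
$$

**Step 6 (Conclusion).** By Step 4, at most $L^2$ phases occur. By (16) and (17), each contributes $\mathcal O(\Lambda(M+L)KU)$. Since $M\le L^3$, $\Lambda\le8C_0L^7$ and $KU\le2Q$, the total is $\mathcal O(L^{12}Q)$. Take the infimum over $\rho$. ∎

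### B.5 Proof of Theorem 4.5

Choose $s\in a_02^{\mathbb Z}$ with $\sigma\le s<2\sigma$. If $a_0<s$, then $vTa_0^{-\epsilon}\ge\sigma T/2$, and (7) follows from $R(T)\le2\sigma T$.

Otherwise, divide the rewards and $a_0$ by $s$. The rescaled instance belongs to the corresponding class with $v=1$, so $\omega(a)\le a^{1-\epsilon}$ for $a\ge1$. In the original units, term (A) is at most $Ka_0+4vTa_0^{-\epsilon}$.

Let $\rho=\rho_{\mathcal C}$. We evaluate term (B) at $2\rho$, so it suffices to prove

$$
K\,\Gamma(2\rho)\le10LT\rho^2. \tag{18}
$$

Since $|D_k|\le2^{-k\epsilon}$, only rungs with $2^k\le\rho^{-1/\epsilon}$ need any cuts. There are at most $L$ of them, because $\rho^{-1/\epsilon}\le(T/K)^{1/p}\le T$.

*Depth classes.* By Lemma 3.1(i), breakpoint $j$ requires a cut at rung $k$ only if $2^k\le A_j$. Therefore

$$
\Gamma(2\rho)\le L\sum_{j=1}^\Upsilon\min\{A_j,\rho^{-1/\epsilon}\}^{1-\epsilon}\le LT\rho^2/K .
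$$

*Drift classes.* Cut greedily, just before the oscillation of some arm would exceed $2\rho$. Each cut uses up more than $2\rho$ of $\sum_t\max_i|D_k(\nu_{i,t+1})-D_k(\nu_{i,t})|$. By Lemma 3.1(ii), $\Upsilon_k(2\rho)\le10V2^{-kp(1-1/r)}/\rho$. Hence

$$
\Gamma(2\rho)\le\frac{10V}\rho\sum_{k:\,2^k\le\rho^{-1/\epsilon}}2^{k\epsilon(q/r-2)}\le10LV\rho^{1-\gamma}\le10LT\rho^2/K .
$$

This proves (18), and hence (7). For $a_0=(vT/K)^{1/p}$, we have $Ka_0=vTa_0^{-\epsilon}=\sigma T(K/T)^{1/q}\le\sigma T\rho_{\mathcal C}$. The matching lower bound is Theorem 2.3. ∎

### B.6 Proof of Theorem 2.3

By scaling, take $v=1$. We use the standard argument of Auer et al. (2002), one epoch at a time.

**Lemma B.1.** *Let the mean of $P_1$ exceed that of $P_0$ by $\Delta$. Suppose $T/2\le mn\le T$ and $n\,\mathrm{KL}(P_0\|P_1)\le K/8$. Then every policy has expected regret at least $T\Delta/8$ on some instance with laws in $\{P_0,P_1\}$ and at most $m-1$ breakpoints.*

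*Proof.* Use $m$ epochs of length $n$, and keep the last laws until round $T$. In each epoch, an independent uniformly chosen arm has law $P_1$, and the others have law $P_0$.

Fix an epoch and the choices for earlier epochs. Let $N_i$ count the pulls of arm $i$ in this epoch. Let $\mathbb E_i$ refer to arm $i$ being chosen, and $\mathbb E_0$ to all arms having law $P_0$. The chain rule and Pinsker's inequality give

$$
\mathbb E_iN_i\le\mathbb E_0N_i+n\sqrt{\mathrm{KL}(P_0\|P_1)\,\mathbb E_0N_i/2}.
$$

By concavity, the average over $i$ is at most $n/K+n/4\le3n/4$. Each epoch thus costs at least $n\Delta/4$ on average. ∎

We apply the lemma to two pairs of laws, both with $p$-th absolute moments at most $1$.

- *Gaussian pair.* For $\Delta\le1/2$, take $\mathcal N(0,1/4)$ and $\mathcal N(\Delta,1/4)$. They differ by a level shift, with $\mathrm{KL}=2\Delta^2$ and $W_r=\Delta$.
- *Spike pair.* For $\alpha\ge1$ and $\Delta\le\alpha^{-\epsilon}/4$, take the laws on $\{0,\alpha\}$ that give $\alpha$ the probabilities $x=\alpha^{-p}/4$ and $y=x+\Delta/\alpha\le\alpha^{-p}/2$. Then
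$$
\mathrm{KL}\le\frac{(x-y)^2}{y(1-y)}\le8\Delta^2\alpha^{\epsilon-1},\qquad W_r\le\alpha(\Delta/\alpha)^{1/r}.
$$
Both noise laws are supported in $[-\alpha,\alpha]$, so a change between them has depth at most $\alpha$.

**Depth classes.** Let $\rho=\rho_{\mathcal B}$ and $H=1+\log(\Upsilon+1)$. Sort the numbers $\min\{A_j,\rho^{-1/\epsilon}\}$, $0\le j\le\Upsilon$, as $\alpha_1\ge\dots\ge\alpha_{\Upsilon+1}$. By (2) and $\sum_{m\le\Upsilon+1}1/m\le H$, some $m$ satisfies

$$
m\,\alpha_m^{1-\epsilon}\ge T\rho^2/(KH).
$$

At least $m-1$ indices $j\ge1$ have $A_j\ge\alpha_m$. Use the spike pair with $\alpha=\alpha_m$ and $\Delta=\rho/(8\sqrt H)\le\alpha^{-\epsilon}/4$, and let $n=\lfloor T/m\rfloor$. Then $n\,\mathrm{KL}\le K/8$, and Lemma B.1 gives the first bound.

**Drift classes.** Let $\rho=\rho_{\mathcal W}$. If $\rho=(K/T)^{1/q}$, use the first bound with $\Upsilon=0$. Otherwise $V=T\rho^{1+\gamma}/K$ and $K\rho^{-2}\le K\rho^{-q}\le T$. In both cases below, set $m=\lfloor T/n\rfloor$.

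- If $\gamma=2$, use the Gaussian pair with $\Delta=\rho/8$ and $n=\lceil K\rho^{-2}\rceil$. The total drift is at most $m\Delta\le T\rho^3/K=V$.
- If $\gamma=q/r$, use the spike pair with $\alpha=\rho^{-1/\epsilon}$, $\Delta=\rho/16$ and $n=\lceil K\rho^{-q}\rceil$. The total drift is at most $(T\rho^q/K)\,\rho^{-1/\epsilon+q/r}=V$.

In both cases $n\,\mathrm{KL}\le K/16$, and Lemma B.1 gives the second bound. ∎

**Remark B.2 (Restarting is suboptimal).** Suppose a policy is told the breakpoints and erases its data at each one. Let $m=\Upsilon+1$, $n=\lfloor T/m\rfloor$ and $\rho=(Km/T)^{1/q}$. Use the spike pair with $\alpha=\rho^{-1/\epsilon}$ and $\Delta=\rho/8$.

Keep the same uniformly chosen best arm throughout, and add $1/4$ to all rewards in every second epoch. The $L^p$ norms are at most $2^{-1/p}+1/4\le1$, and every breakpoint is a level shift. Since no data cross a breakpoint, the proof of Lemma B.1 applies to each epoch. The policy therefore suffers the product rate (1).

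### B.7 Proofs of the Corollaries and of Proposition 4.8

**Corollary 4.6.** The class is contained in the depth class with $\Upsilon'$ depths equal to $\infty$ and the others equal to $1$. Equation (2) becomes

$$
T\rho^2=K(\Upsilon-\Upsilon')+K(\Upsilon'+1)\rho^{2-q}.
$$

One of the two terms is at least half the sum. So $\rho\le\sqrt{2K\Upsilon/T}+(2K(\Upsilon'+1)/T)^{1/q}$, and Theorem 4.5 gives the upper bound.

For the lower bound, Theorem 2.3 with $\Upsilon'$ infinite depths gives the second term. For the first, apply Lemma B.1 to the Gaussian pair with $m=\Upsilon+1$, $n=\lfloor T/m\rfloor$ and $\Delta=\frac14\sqrt{Km/T}$. ∎

**Corollary 4.7.** Substitute (3) into Theorem 4.5. ∎

**Proposition 4.8.** Let $\Delta=va^{-\epsilon}/32$. If $\Delta T<16a$, then $vT<512a^p$, so $vTa^{-\epsilon}\le23(vT)^{1/p}$. Theorem 2.3 with $\Upsilon=0$ then gives the claim.

Suppose now that $\Delta T\ge16a$. On the deterministic instance with rewards $(\Delta,0,\dots,0)$, the number of pulls $N_i$ of some arm $i\ne1$ satisfies $\mathbb EN_i\le2a/\Delta$. Hence $\mathbb P(N_i>T/2)\le1/4$.

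Modify this arm so that it pays $16a$ with probability $\Delta/(8a)$, and $0$ otherwise. Its mean is $2\Delta$ and its $p$-th moment is $2\Delta(16a)^\epsilon\le v$. Also $\Delta^p\le\Delta a^\epsilon\le v$, so the new instance lies in $\mathcal H_{v,\epsilon}$.

Couple the runs on the two instances. They differ with probability at most $\frac{\Delta}{8a}\mathbb EN_i\le1/4$. So, with probability at least $1/2$, the policy misses the new best arm in at least $T/2$ rounds. Its expected regret is at least $\Delta T/4$. ∎
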